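# The Maximal Order of Multi-step Gauss-Newton Methods on Large Gaussian Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the absolute value equation $Ax-|x|=b$ with $A=aI+G$, where $a\ge 8$ is fixed, $G$ has independent $N(0,1/n)$ entries and $b$ is any fixed unit vector. Convergence orders are measured until the error is a negative power of $n$, with constants independent of $n$. All results hold with probability tending to one. We prove that a method has order at most $1+m/2$ if each iteration accesses $A$ only through $m$ Gauss-Newton solves with one Jacobian and a bounded number of matrix-vector products. Damping, line searches, memory and randomization are unrestricted. In particular, the locally cubic two-step method of Peng and Tang has order at most $2$ in this sense. The bound is attained by following each undamped solve with a nonlinear Jacobi step. Without this correction, the undamped $m$-step method has order exactly $3/2$ for every fixed $m$.

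*Mathematics subject classification:* 65H10, 65Y20, 90C33.

*Key words:* Absolute value equations, Gauss-Newton method, Maximal order, Lower bounds, Random matrices.

## 1. Introduction

The absolute value equation (AVE)

$$F(x):=Ax-|x|-b=0,\qquad A\in\mathbf R^{n\times n},\ b\in\mathbf R^n,\tag{1.1}$$

is a basic nonsmooth system and a standard reformulation of the linear complementarity problem [15]. The generalized Newton method [14] solves one system with the matrix $V_k=A-\operatorname{diag}(\operatorname{sign}x_k)$ per iteration. Conditions for its termination are given in [10, 18].

Since factorization is the expensive part, it is natural to use $V_k$ several times. For smooth equations, $m$ solves with one Jacobian give order $m+1$ [16]. Fan [9] applied this idea to the Levenberg-Marquardt method, and Haghani [11] applied it to the AVE. Peng and Tang [17] recently introduced a two-step Gauss-Newton method (TS-GNM) for nonsmooth equations, which is locally cubic when the generalized Jacobian is Lipschitz continuous. For the AVE, they verify this condition at a solution without zero components, on a neighborhood where $F$ is affine.

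For a large system that neighborhood can be very small, and one undamped step from inside it solves the equation exactly. The main work therefore consists in reaching it. In this paper we determine the best possible order during this phase for

$$A=aI+G,\qquad a\ge8,\qquad G_{ij}\ \text{independent}\ N(0,1/n),\qquad \|b\|=1,\tag{1.2}$$

where $b$ is deterministic. This is a normalized Gaussian version of [17, Example 5.3], whose matrix is also a multiple of the identity plus independent centered entries.

Let $x^*$ be the solution and let $\sigma>1$. We say that a method has *order at most* $\sigma$ on (1.2) if, with high probability,

$$\|x_k-x^*\|\ge\exp(-C\sigma^k)\quad\text{whenever }\sigma^k\le c\ln n.\tag{1.3}$$

It has *order at least* $\sigma$ if, with high probability,

$$\|x_k-x^*\|\le\exp(-c\sigma^k)\ \text{ for all }k,\qquad x_k=x^*\ \text{ whenever }\sigma^k\ge C\ln n.\tag{1.4}$$

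The constants $c,C>0$ do not depend on $n$ or $b$. For each fixed $m$ we prove three results.

1. Every method that accesses $A$ only through $m$ Gauss-Newton solves with one Jacobian and boundedly many products per iteration has order at most $1+m/2$ (Theorem 3.1).
2. This order is attained if each undamped solve is followed by a nonlinear Jacobi step (Theorem 4.1).
3. The undamped $m$-step method without this correction has order exactly $3/2$ (Theorem 5.1).

The exponents have a simple explanation. At error $\varepsilon$, a fraction of order $\varepsilon$ of the signs of $x^*$ is still undetermined. A Jacobian chosen at that moment is wrong in that fraction of its rows, so each solve with it gains at most a factor of order $\sqrt\varepsilon$.

Maximal orders for smooth equations go back to Kung and Traub [13]; see [5] for recent work on systems. Jang and Ryu [12] and Yudin and Gasnikov [20] prove worst-case lower bounds for methods that query Jacobians. That model cannot describe the AVE, since one complete Jacobian reveals $A$. The closest lower bounds that we know are those for first-order methods on random data [6] and for matrix-vector algorithms [8]. They do not allow exact linear solves.

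We use the Gaussian conditioning technique of Bolthausen [3] and Bayati and Montanari [2]. A solve adds a determinant to the conditional law, as in the Kac-Rice formula [1], and we show that this factor has little effect. Fractional orders governed by the size of the set near the kink appear in Ulbrich's upper bounds in function spaces [19]. The nonlinear Jacobi step is classical [16].

Section 2 defines the methods and collects Gaussian estimates. Section 3 proves the lower bound, and Section 4 shows that it is attained. Section 5 treats the uncorrected method and TS-GNM. Conclusions are drawn in Section 6.

## 2. Multi-step Gauss-Newton Methods

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, $v_T$ is the restriction of $v$ to an index set $T$, and $\operatorname{sign}0=0$. The letter $Z$ denotes a standard normal variable. The positive constants $c,C$ may change from line to line and depend only on $a$ and on the integers $m,p$ below. We assume that $n$ is sufficiently large. "With high probability" means with probability at least $1-Cn^{-1/2}$.

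The letter $D$ always denotes a diagonal matrix with entries in $[-1,1]$, and $V=A-D$. Every element of a generalized Jacobian of $F$ has this form. The map $\phi(x)=ax-|x|$ acts componentwise, with slopes $a\pm1$. Define the Jacobi and Newton maps by

$$J(y)=\phi^{-1}(b-Gy),\qquad N_D(y)=y-V^{-1}F(y)=V^{-1}(b+|y|-Dy).$$

**Proposition 2.1.** *(a) If $\|G\|\le6$, then $J$ is a $6/7$-contraction, its fixed point $x^*$ is the unique solution of (1.1), and*
$$1/(a+7)\le\|x^*\|\le1,\qquad \|V\|\le a+7,\qquad \|V^{-1}\|\le1.$$

*(b) If $\|G\|\le3$, then $\|x^*\|\le1/4$ and $\|V^{-1}\|\le1/4$. Moreover, $J$ and $N_D$ are $1/2$-contractions with fixed point $x^*$.*

*Proof.* The singular values of $V$ differ from $a$ by at most $1+\|G\|$. The maps $\phi^{-1}$ and $y\mapsto|y|-Dy$ have Lipschitz constants at most $1/7$ and $2$. Finally, $Vx^*=b$ for $D=\operatorname{diag}(\operatorname{sign}x^*)$. □

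**Definition 2.1.** An *$m$-step method* knows $a$ and $b$. At the start of iteration $k\ge0$ it chooses a point $x_k$ and a matrix $D=D_k$. It then performs, in any order, at most $m$ solves and at most $p$ products.

- In a *solve*, it chooses $\lambda\ge0$ and $f,g\in\mathbf R^n$, and receives the solution $(d,s)$ of
$$Vd-s=f,\qquad V^\top s+\lambda d=g.\tag{2.1}$$
If this system is singular, it receives zero.
- In a *product*, it chooses $v$ and receives $Av$ and $A^\top v$.

All choices are arbitrary Borel functions of the earlier answers and of an independent random seed. The method has no other access to $A$.

**Remark 2.1.** System (2.1) is equivalent to $(V^\top V+\lambda I)d=V^\top f+g$ and $s=Vd-f$. It includes Newton, transposed Newton and damped Gauss-Newton systems. Its answer also determines $Ad$, so line searches along computed directions are free.

We shall analyze the following two methods.

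> **Algorithm 2.1: Plain $m$-step method.** Set $x_0=0$ and $k=0$.
>
> **Step 1:** Set $D=D_k=\operatorname{diag}(\operatorname{sign}x_k)$ and $y_0=x_k$.
>
> **Step 2:** For $j=1,\dots,m$, set $w_j=N_D(y_{j-1})$ and $y_j=w_j$.
>
> **Step 3:** Set $x_{k+1}=y_m$, increase $k$ by one and go to Step 1.

> **Algorithm 2.2: Corrected $m$-step method.** Proceed as in Algorithm 2.1, but set $y_j=J(w_j)$ in Step 2.

Since $J(w)=\phi^{-1}(\phi(w)-F(w))$, a correction costs at most one function value and $O(n)$ further operations.

We need three standard inequalities; see [7] for the first and [4] for the others.

**(G1)** Consider a $j\times M$ matrix with independent standard normal entries. With probability at least $1-\exp(-u^2/2)$, its norm is at most $\sqrt j+\sqrt M+u$. If $j\ge M$, its least singular value is at least $\sqrt j-\sqrt M-u$ with the same probability. In particular, $\mathbb P(\|G\|>3)\le\exp(-n/2)$.

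**(G2)** A $\kappa$-Lipschitz function $\Lambda$ of a standard Gaussian vector satisfies $\mathbb E\exp(u(\Lambda-\mathbb E\Lambda))\le\exp(\kappa^2u^2/2)$ for all real $u$.

**(G3)** Suppose that a class of polyhedra picks out at most $\Pi$ subsets from any $n$ points. For $n$ independent random points, consider the largest deviation, over the class, of the number of points in a set from its mean. It exceeds $C\sqrt{n\ln(2\Pi)}+u$ with probability at most $\exp(-2u^2/n)$. This follows from symmetrization and the bounded differences inequality.

**Lemma 2.1.** *Let $\tilde G$ have the law of $G$. Suppose that $M\le\ln^4n$ products $\tilde Gv_j$ are computed, each $v_j$ being a Borel function of the earlier products. Fix a subspace $\mathcal K$ of dimension at most $\ln^4n$. There is a random $M$-dimensional subspace $\mathcal Y$, containing all $v_j$, for which the following hold outside an event of probability at most $n^{-n^{1/4}}$.*

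*(a) For all $q^1,\dots,q^5\in\mathcal K$ and $y^1,\dots,y^5\in\mathcal Y$,*
$$\Big|\#\{i:q_i^j+(\tilde Gy^j)_i\ge0\ \forall j\}-\sum_i\mathbb P_\gamma\big(q_i^j+\gamma^\top y^j\ge0\ \forall j\big)\Big|\le n^{2/3},$$
*where $\gamma\sim N(0,I/n)$.*

*(b) If $y\in\mathcal Y$, $n^{-1/4}\le\theta\le1$ and $|T|\le\theta n$, then $\|(\tilde Gy)_T\|\le C\sqrt{\theta\ln(3/\theta)}\,\|y\|$.*

*(c) If $y\in\mathcal Y$ and $1/n\le\|y\|\le n$, then fewer than $n^{1/4}$ components of $b-\tilde Gy$ have modulus at most $n^{-9}$.*

*Proof.* Orthonormalize the $v_j$ as they are generated, inserting a new direction whenever one is linearly dependent on the previous ones. Let $Y$ be the resulting matrix and $\mathcal Y$ its range. Each column is determined by the earlier products and is orthogonal to the earlier columns. By induction, $\Gamma=\tilde GY$ has independent $N(0,1/n)$ entries. Moreover, given $\Gamma$, the restriction of $\tilde G$ to $\mathcal Y^\perp$ retains its Gaussian law.

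For (a), the sign patterns arise from linear functionals on a space of dimension at most $2\ln^4n$. Hence $\ln\Pi\le C\ln^5n$. By (G3), the failure probability is at most $\exp(-n^{1/3}/2)$.

For (b), apply (G1) to every submatrix of $\sqrt n\,\Gamma$ with $j\ge n^{3/4}$ rows, taking $u^2=4j\ln(3n/j)$. There are at most $(3n/j)^j$ such submatrices. The total failure probability is at most $n\exp(-n^{3/4})$.

For (c), cover the coefficient vectors by an $n^{-9}$-net of size $\exp(O(\ln^5n))$. At a net point $\xi$, the events $|b_i-(\Gamma\xi)_i|\le4n^{-9}$ are independent, and each has probability at most $n^{-7}$. The probability that at least $n^{1/4}$ of them occur is at most $n^{-6n^{1/4}}$. A union bound proves (c) on the event $\|\Gamma\|\le3$. □

If $\mathbf 1\in\mathcal K$, errors of size $n^{-9}$ in the counted vectors can be absorbed by shifting the inequalities in (a). We shall use this repeatedly. Put

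$$X=\sqrt n\,\phi(x^*)=\sqrt n\,(b-Gx^*),\qquad L=\lceil\ln^2n\rceil.$$

**Lemma 2.2.** *With high probability, $\|G\|\le3$, $\min_i|x_i^*|>n^{-2}$, and*

$$c\min\{u,1\}\,n\le\#\{i:|X_i|\le u\}\le Cun\qquad\text{for all }u\ge n^{-1/4}.\tag{2.2}$$

*Proof.* Assume $\|G\|\le3$. The point $x'=J^L(0)$ is within $n^{-10}$ of $x^*$. Apply Lemma 2.1(a) to the products that compute $x'$ and $Gx'$. The count in (2.2) is then within $2n^{2/3}$ of
$$\sum_i\mathbb P_Z\big(\big|\sqrt n\,b_i+\|x^*\|Z\big|\le u\big).$$
We have $c\le\|x^*\|\le1$, and at least $3n/4$ indices satisfy $|\sqrt n\,b_i|\le2$. This proves (2.2).

Now fix $i$. Let $y$ solve the AVE with row and column $i$ deleted, and set $y_i=0$. Subtracting the remaining equations gives $\|x^*-y\|\le2|x_i^*|$. Thus $|x_i^*|\le n^{-2}$ implies $\|y\|\ge c$ and $|b_i-(Gy)_i|\le Cn^{-2}$. Since $y$ does not depend on row $i$ of $G$, this has probability at most $Cn^{-3/2}$. Summing over $i$ completes the proof. □

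## 3. The Lower Bound

We first consider a deterministic method whose solves and products occur in a fixed order. We also perturb its run. For a fixed $\eta>0$, we add $\eta$ to each $\lambda$, and an independent $N(0,\eta^2I)$ vector to each right-hand side $(f,g)$. The symbols $\lambda,f,g$ include these perturbations. No estimate will depend on $\eta$, and all three restrictions are removed in Theorem 3.1.

Let $\mathcal F_t$ be generated by the data and answers of the first $t$ operations. Let $S_t$ be the span of their vectors $v$ and $d$, and let $S_t'$ be the span of their vectors $v$ and $s$. The answers determine $G$ on $S_t$ and $G^\top$ on $S_t'$. We measure progress by

$$\varepsilon_t=\operatorname{dist}(x^*,S_t).$$

Let $P$ and $P'$ be the orthogonal projectors onto $S_t^\perp$ and $(S_t')^\perp$. The matrix $\hat G=G-P'GP$ is $\mathcal F_t$-measurable, and

$$\operatorname{range}\hat G\subset GS_t+S_t',\qquad \operatorname{range}\hat G^\top\subset S_t+G^\top S_t'.\tag{3.1}$$

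Given $\mathcal F_t$, let $\nu_t$ be the law of $\hat G+P'\tilde GP$, where $\tilde G$ is an independent copy of $G$.

**Lemma 3.1.** *The conditional law of $G$ given $\mathcal F_t$ is proportional to $W_t(H)\,\nu_t(dH)$, where*
$$W_t(H)=\prod\det\big((aI+H-D)^\top(aI+H-D)+\lambda I\big).$$
*The product runs over the pairs $(D,\lambda)$ of the solves among the first $t$ operations.*

*Proof.* We use induction on $t$. A product conditions on a known linear function of $G$. It replaces $\nu_{t-1}$ by $\nu_t$ and leaves the weight unchanged.

For a solve, let $\pi$ be the density of $(f,g)$ given $\mathcal F_{t-1}$. Given also $G=H$, a linear change of variables in (2.1) shows that $(d,s)$ has density
$$\det(V^\top V+\lambda I)\;\pi(Vd-s,\;V^\top s+\lambda d),\qquad V=aI+H-D.$$
By Bayes' formula, conditioning on $(d,s)$ multiplies the weight by this expression. Once $(d,s)$ is fixed, conditioning on $(f,g)$ amounts to conditioning on the linear function $(Hd,H^\top s)$. This replaces $\nu_{t-1}$ by $\nu_t$ and makes the factor $\pi$ constant. □

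**Lemma 3.2.** *Let $\Omega=\{H:\|H\|\le6\}$. For a measurable set $E$ of matrices determined by $\mathcal F_t$,*
$$\mathbb P\big(G\in E,\ \|G\|\le3\mid\mathcal F_t\big)\le4\exp(6t^2)\,\nu_t(E\cap\Omega)^{1/2}.$$

*Proof.* We may assume $\|G(I-P)\|\le3$ and $\|(I-P')G\|\le3$, since otherwise the left-hand side vanishes. If $\|\tilde G\|\le3$, then $H=\hat G+P'\tilde GP$ satisfies
$$\|Hv\|\le3\|(I-P)v\|+3\sqrt2\,\|Pv\|\le3\sqrt3\,\|v\|.$$
Hence $\nu_t(\Omega)\ge1/2$.

The gradient of $\ln\det(V^\top V+\lambda I)$ is $2V(V^\top V+\lambda I)^{-1}$. On the convex set $\Omega$, its Frobenius norm is at most $2\sqrt n$. Extend $\ln W_t$ from $\Omega$ to a function $\Lambda$ on all matrices with Lipschitz constant $2t\sqrt n$, and subtract its $\nu_t$-mean. The entries of $\tilde G$ have variance $1/n$, so (G2) gives $\int\exp(u\Lambda)\,d\nu_t\le\exp(2t^2u^2)$. The Cauchy-Schwarz inequality yields
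$$\int_{E\cap\Omega}\exp(\Lambda)\,d\nu_t\le\exp(4t^2)\,\nu_t(E\cap\Omega)^{1/2}$$
and
$$\int_\Omega\exp(\Lambda)\,d\nu_t\ge\frac{\nu_t(\Omega)^2}{\int\exp(-\Lambda)\,d\nu_t}\ge\frac14\exp(-2t^2).$$
By Lemma 3.1, the ratio of these two integrals bounds the required probability. □

The set $E$ may also depend on the perturbation of operation $t+1$, which is independent of $G$ and $\mathcal F_t$.

We next collect the known vectors. Let $D$ be the matrix in force at operation $t+1$. Let $\mathcal L_t$ be spanned by $\mathbf 1$, $b$, $D\mathbf 1$, the current iterate, the vector data of operation $t+1$, and the subspaces
$$S_t,\quad S_t',\quad DS_t,\quad DS_t',\quad GS_t,\quad G^\top S_t'.$$
For $\omega=\pm1$, let $B_\omega$ be diagonal, with entry $(a-\omega)/(\omega-D_{ii})$ if $\omega D_{ii}\le0$ and entry $0$ otherwise. Set $\mathcal K_{-1}=\{0\}$ and
$$\mathcal K_t=\mathcal K_{t-1}+\mathcal L_t+B_1\mathcal L_t+B_{-1}\mathcal L_t.$$
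Then $\dim\mathcal K_t\le C(t+1)^2$.

**Lemma 3.3.** *With high probability, the following hold for every $t\le\ln n$ with $\varepsilon_t\ge n^{-1/4}$.*

*(a) There is $h\in\mathcal K_t$ such that, for all $q^1,\dots,q^5\in\mathcal K_t$ and $\mathcal I=\{i:q_i^1,q_i^2,q_i^3\ge0\}$,*
$$\Big|\#\{i\in\mathcal I:q_i^4\le X_i\le q_i^5\}-\sum_{i\in\mathcal I}\mathbb P_Z\big(q_i^4\le h_i+\varepsilon_tZ\le q_i^5\big)\Big|\le2n^{2/3}.\tag{3.2}$$

*(b) For all $\rho\in|x^*|-Dx^*+\mathcal L_t$ and $\lambda\ge0$,*
$$\operatorname{dist}(V^\top\rho+\lambda x^*,\mathcal L_t)\ge\tfrac12\operatorname{dist}(\rho,S_t')-(1+\lambda)/n.\tag{3.3}$$

*Proof.* By Lemma 3.2, it suffices to treat $H=\hat G+P'\tilde GP$ in place of $G$, and to bound the probability of failure on $\Omega$ by $2n^{-n^{1/4}}$.

Compute $x'=J^L(0)$ and $Hx'$. This takes $L+1$ adaptive products with $\tilde G$. Apply Lemma 2.1 to these products, with $\mathcal K=\mathcal K_t$. Then $Px'\in\mathcal Y$, and $\|x'-x^*\|\le n^{-10}$ on $\Omega$. By (3.1),
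$$\sqrt n\,(b-Hx')=h-\sqrt n\,\tilde GPx',\qquad h:=\sqrt n\,\big(b-\hat Gx'+(I-P')\tilde GPx'\big)\in\mathcal K_t.$$
The left-hand side is within $n^{-9}$ of $X$, and $\|Px'\|$ is within $n^{-10}$ of $\varepsilon_t$. Lemma 2.1(a) is uniform over $\mathcal K_t$ and $\mathcal Y$, so it gives (3.2).

For (b), put
$$\mathcal R=\mathcal L_t+\mathbf R(|x'|-Dx'),\qquad \mathcal W=\mathcal L_t+\mathcal Y+\mathbf Rx'+(aI-D)\mathcal R.$$
These subspaces are determined by the matrix $\Gamma$ in the proof of Lemma 2.1, and $\mathcal W^\perp\subset\mathcal Y^\perp$. Given $\Gamma$, the compression of $\tilde G^\top$ from $P'\mathcal R$ to $\mathcal W^\perp$ is therefore a Gaussian matrix with $n-o(n)$ rows and $o(n)$ columns. By (G1), its least singular value is at least $1/2$, except with probability $\exp(-cn)$.

For $\rho'\in\mathcal R$, (3.1) gives $V^\top\rho'+\lambda x'\in\tilde G^\top P'\rho'+\mathcal W$. Hence
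$$\operatorname{dist}(V^\top\rho'+\lambda x',\mathcal L_t)\ge\tfrac12\|P'\rho'\|.$$
Replacing $x'$ by $x^*$ changes the two sides by at most $C(1+\lambda)n^{-10}$. □

In the next two lemmas we assume the conclusions of Lemmas 2.2 and 3.3. We also assume $t\le\ln n$ and $\varepsilon_t\ge n^{-1/4}$. Let $\tau\le t$ be the number of operations completed when the current matrix $D$ was chosen. Note that $\varepsilon_t\le\varepsilon_\tau\le1$.

**Lemma 3.4.** *We have*
$$\operatorname{dist}(x^*,\mathcal L_t)\ge c\,\varepsilon_t,\qquad \operatorname{dist}(|x^*|-Dx^*,\mathcal L_t)\ge c\,\varepsilon_t\sqrt{\varepsilon_\tau}.\tag{3.4}$$

*Proof.* Let $q\in\mathcal L_t$. Each $X_i$ equals one of the two numbers $(a\pm1)\sqrt n\,x_i^*$. By (3.2), for a small constant $c$, at most $n/2$ indices satisfy one of the inequalities $|X_i-(a\pm1)\sqrt n\,q_i|\le c\varepsilon_t$. Summing $|x_i^*-q_i|^2$ over the other indices proves the first estimate.

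For the second, we first find components on which $D$ has the wrong sign. Take $h$ from Lemma 3.3 at time $\tau$, and put $n_j=\#\{i:|h_i|\le j\varepsilon_\tau\}$ for $j\ge1$. For each index counted by $n_j$, the event $|h_i+\varepsilon_\tau Z|\le(j+1)\varepsilon_\tau$ has probability at least $1/2$. Thus (3.2) and the upper bound in (2.2) give $n_j\le Cj\varepsilon_\tau n$. The lower bound in (2.2) gives, for every integer $R\ge1$,
$$c\,\varepsilon_\tau n\le\sum_i\mathbb P_Z(|h_i+\varepsilon_\tau Z|\le\varepsilon_\tau)\le n_R+\sum_{j\ge R}n_{j+1}\,\mathbb P(Z\ge j-1).$$
For a sufficiently large constant $R$, it follows that $n_R\ge c\varepsilon_\tau n$. Choose $\omega=\pm1$ so that
$$\mathcal I=\{i:|h_i|\le R\varepsilon_\tau,\ \omega D_{ii}\le0\}$$
has at least $n_R/2$ elements. Put $c_1=\frac12\mathbb P(R\le Z\le R+1)$. By (3.2) at time $\tau$, the set
$$\mathcal I'=\{i\in\mathcal I:0\le\omega X_i\le\varepsilon_\tau\}$$
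has at least $c_1|\mathcal I|$ elements.

Now let $q'=\sqrt n\,B_\omega q\in\mathcal K_t$. For $i\in\mathcal I'$,
$$\big||x_i^*|-D_{ii}x_i^*-q_i\big|=\frac{|\omega-D_{ii}|}{(a-\omega)\sqrt n}\,|X_i-q_i'|\ge\frac{|X_i-q_i'|}{(a+1)\sqrt n}.$$
Since $\mathcal K_\tau\subset\mathcal K_t$, the set $\mathcal I$ is also admissible in (3.2) at time $t$. Hence
$$\#\{i\in\mathcal I:|X_i-q_i'|\le c_1\varepsilon_t/4\}\le c_1|\mathcal I|/4+2n^{2/3}\le c_1|\mathcal I|/2.$$
Thus at least $c\varepsilon_\tau n$ components of $|x^*|-Dx^*-q$ have modulus at least $c\varepsilon_t/\sqrt n$. □

**Lemma 3.5.** *If operation $t+1$ is a product, then $\varepsilon_{t+1}\ge c\varepsilon_t$. If it is a solve, then $\varepsilon_{t+1}\ge c\varepsilon_t\sqrt{\varepsilon_\tau}$.*

*Proof.* For a product, $S_{t+1}\subset\mathcal L_t$, and (3.4) applies.

For a solve, write $x^*=z+\alpha d+e$, where $z\in S_t$ and $\|e\|=\varepsilon_{t+1}$. Put $\rho=Vx^*-Vz-\alpha f$. Since $Vx^*=b+|x^*|-Dx^*$, we have $\rho\in|x^*|-Dx^*+\mathcal L_t$. By (2.1), $\rho=\alpha s+Ve$ and
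$$V^\top\rho+\lambda x^*=\alpha g+\lambda z+(V^\top V+\lambda I)e.\tag{3.5}$$
Both $g$ and $z$ lie in $\mathcal L_t$. Thus (3.3) gives
$$\operatorname{dist}(\rho,S_t')\le C(1+\lambda)(\varepsilon_{t+1}+1/n).$$
Since $V^\top S_t'\subset\mathcal L_t$, identity (3.5) also gives
$$\lambda\operatorname{dist}(x^*,\mathcal L_t)\le C(1+\lambda)\varepsilon_{t+1}+C\operatorname{dist}(\rho,S_t').$$
Finally, $\operatorname{dist}(\rho,S_t')\ge\operatorname{dist}(|x^*|-Dx^*,\mathcal L_t)$. Combining these inequalities with (3.4), we obtain
$$c(1+\lambda)\,\varepsilon_t\sqrt{\varepsilon_\tau}\le C(1+\lambda)(\varepsilon_{t+1}+1/n).$$
The term $1/n$ can be absorbed because $\varepsilon_t\sqrt{\varepsilon_\tau}\ge n^{-3/8}$. □

**Theorem 3.1.** *For fixed $m$ and $p$, every method in Definition 2.1 has order at most $1+m/2$ on (1.2). The constants do not depend on the method.*

*Proof.* Put $\sigma=1+m/2$. First consider a perturbed run as above. Let $E_k$ be the value of $\varepsilon_t$ at the start of iteration $k$, so that $E_0=\|x^*\|\ge c$. Applying Lemma 3.5 to the successive operations of an iteration gives
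$$E_{k+1}\ge c\,E_k^\sigma,$$
as long as the right-hand side is at least $n^{-1/4}$. By induction, $E_k\ge\exp(-C\sigma^k)$ whenever $\sigma^k\le c\ln n$. This range involves only $O(\ln\ln n)$ operations. Since $x_k\in\mathcal L_t$ at the start of iteration $k$, (3.4) proves (1.3).

It remains to remove the restrictions. A random seed can be fixed by conditioning. The order of the operations can be fixed by reserving $p$ products before each solve and after the last one.

Only finitely many decision rules are involved. By the theorems of Lusin and Tietze, they agree with continuous rules along the unperturbed run, outside an event of probability $1/n$. These rules can be kept admissible by projection, since the admissible choices form closed convex sets. For continuous rules and $\|G\|\le3$, the perturbed iterates converge to the unperturbed ones as $\eta\to0$. Failure of (1.3) is a strict inequality, so Fatou's lemma transfers the probability bound to the unperturbed run. □

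## 4. A Method of Maximal Order

We consider the first $K=\lfloor\sqrt{\ln n}\rfloor$ iterations of Algorithm 2.1 or 2.2. The vectors $e_j=w_j-x^*$ from these iterations are called *step errors*. They satisfy

$$Ve_j=(|y_{j-1}|-Dy_{j-1})-(|x^*|-Dx^*).\tag{4.1}$$

**Lemma 4.1.** *For either algorithm, with high probability, there is a subspace $\mathcal Y$ within distance $n^{-10}$ of $x^*$ and of every $w_j$ from these iterations. It satisfies Lemma 2.1(a)–(c) with $\tilde G=G$ and $\mathcal K=\operatorname{span}(\mathbf 1,b)$.*

*Proof.* We simulate the algorithm by products and guess the few signs that the simulation cannot resolve. Put $B=\lceil3^mn^{1/4}\rceil$. For each $K\times B$ table with entries in $\{-1,0,1\}$, define a simulation as follows.

It computes $J^L(0)$. It then follows the algorithm, replacing each $V^{-1}v$ by $L$ steps of $d\mapsto(aI-D)^{-1}(v-Gd)$, started from zero. Every computed point is also multiplied by $G$. The simulation uses $D_0=0$. For $k\ge1$, it takes $D_k$ from the signs of its own iterate, except at the first $B$ components of modulus at most $n^{-10}$. There it reads row $k$ of the table.

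Each simulation uses fewer than $\ln^4n$ products, and there are $3^{KB}=\exp(O(n^{1/4}\sqrt{\ln n}))$ tables. Hence Lemma 2.1 holds for all tables simultaneously with high probability.

Assume $\|G\|\le3$. If a simulation has used the true matrices $D_0,\dots,D_k$, then its points up to $x_{k+1}$ are within $C2^{-L}\le n^{-10}$ of the true ones, by Proposition 2.1. The next row can therefore be chosen correctly if at most $B$ components of the true $x_{k+1}$ have modulus at most $2n^{-10}$. We verify this for each algorithm.

For Algorithm 2.2, $\phi(x_{k+1})=b-Gw_m$ and $\|w_m-x^*\|\le\|x^*\|/2$. Apply Lemma 2.1(c) to the simulated $w_m$.

For Algorithm 2.1, set $w_0=0$. Since $|x_k|=Dx_k$, we have
$$(aI-D)w_j=b-Gw_j+|w_{j-1}|-Dw_{j-1},\qquad 1\le j\le m.\tag{4.2}$$
Repeated substitution gives
$$(a-D_{ii})(w_m)_i=\sum_{j=1}^m\beta_j(b-Gw_j)_i,\qquad \beta_m=1,\quad |\beta_j|\le(2/7)^{m-j}.$$
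The coefficients depend only on $D_{ii}$ and the signs of $(w_1)_i,\dots,(w_{m-1})_i$, so there are at most $3^m$ choices. Their sum $\beta$ is at least $3/5$. The right-hand side equals $\beta(b-G\bar w)_i$, where $\bar w=\beta^{-1}\sum_j\beta_jw_j$, and
$$\|\bar w-x^*\|\le\frac53\sum_{j=1}^m(2/7)^{m-j}2^{-j}\|x^*\|\le\frac{35}{36}\|x^*\|.$$
Apply Lemma 2.1(c) to each of the simulated vectors $\bar w$.

By induction, some table reproduces all the matrices $D_k$. Its subspace has the required properties. □

From now on we assume the conclusions of Lemmas 2.2 and 4.1. For a step error $e$, define
$$T(e)=\{i:|x_i^*|\le m|(Ge)_i|\}.$$
For $0\le\delta\le1/4$, put $\bar\delta=\max\{\delta,n^{-1/4}\}$ and $\chi(\delta)=\bar\delta^{1/2}\ln(1/\bar\delta)$.

**Lemma 4.2.** *Let $T$ be contained in a union of at most $m+1$ sets $T(e')$, where each $e'$ is a step error of norm at most $\delta$. Then every step error $e$ satisfies*
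$$\|(Ge)_T\|\le C\chi(\delta)\|e\|+n^{-9}.$$

*Proof.* Step errors are within $2n^{-10}$ of $\mathcal Y$. They therefore satisfy Lemma 2.1(b) with an additional term $n^{-9}$. Taking $\theta=2\bar\delta$ shows that at most $2\bar\delta n$ components of $\sqrt n\,Ge'$ exceed $C\bar\delta\sqrt{\ln(1/\bar\delta)}$ in modulus. Every other index in $T(e')$ satisfies $|X_i|\le C\bar\delta\sqrt{\ln(1/\bar\delta)}$. By (2.2),
$$|T|\le Cn\bar\delta\sqrt{\ln(1/\bar\delta)}.$$
A second application of Lemma 2.1(b) proves the claim. □

**Lemma 4.3.** *Let $\mu\in\{1,m\}$ and $\sigma=1+\mu/2$. Suppose that a nonnegative sequence satisfies $\delta_1\le1/4$, $\delta_{k+1}\le\delta_k/2$, and*
$$\delta_{k+1}\le C\chi(\delta_k)^\mu\delta_k+Cn^{-9},\qquad 1\le k<K.\tag{4.3}$$
*Suppose also that $\delta_k<n^{-2}$ implies $\delta_{k+1}=0$. Then $\delta_k\le\exp(-c\sigma^k)$ for all $k\ge1$, and $\delta_k=0$ whenever $\sigma^k\ge C\ln n$.*

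*Proof.* Put $\ell_k=\ln(1/\delta_k)$. After a bounded number of steps, and as long as $\delta_{k+1}\ge n^{-1/4}$, we have
$$\ell_{k+1}\ge\sigma\ell_k\Big(1-\frac{C\ln\ell_k}{\ell_k}\Big)\ge\frac54\ell_k.$$
The sum of the numbers $\ln\ell_k/\ell_k$ is therefore bounded, and $\ell_k\ge c\sigma^k$ in this range. In particular, the range ends at an index with $\sigma^k\le C\ln n$, well before $K$. Thereafter, (4.3) gives $\delta_{k+1}\le n^{-1/9}\delta_k+Cn^{-9}$. The sequence vanishes after a bounded number of further steps, which are covered by adjusting the constants. □

**Theorem 4.1.** *For every fixed $m\ge1$, Algorithm 2.2 has order exactly $1+m/2$ on (1.2).*

*Proof.* By Theorem 3.1, only (1.4) remains to be proved. Consider iteration $k\ge1$. Let $e_0$ be the last step error of the previous iteration and put $\delta_k=\|e_0\|$. For $0\le j\le m$, we have $\|e_j\|\le\delta_k$ and $\phi(y_j)=\phi(x^*)-Ge_j$. Hence, componentwise,
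$$|y_j-x^*|\le|Ge_j|/7.$$
Outside $T=T(e_0)\cup T(e_{j-1})$, the vectors $x^*$, $x_k$ and $y_{j-1}$ have the same signs. Thus the right-hand side of (4.1) vanishes outside $T$, and on $T$ it is bounded in modulus by $2|Ge_{j-1}|/7$. Lemma 4.2 gives
$$\|e_j\|\le C\chi(\delta_k)\|e_{j-1}\|+n^{-9},\qquad 1\le j\le m.$$
This proves (4.3) with $\mu=m$.

Moreover, $\|x_k-x^*\|\le\delta_k$. If $\delta_k<n^{-2}$, then $x_k$ has the signs of $x^*$ by Lemma 2.2, and the next solve is exact. The remaining hypotheses of Lemma 4.3 follow from Proposition 2.1, and that lemma proves (1.4). □

**Corollary 4.1.** *Fix $m,p$ large enough in relation to each other that Algorithm 2.2 is admissible, for instance $p\ge m\ge1$. Among the methods of Definition 2.1, the least number of iterations that solves (1.1)–(1.2) exactly with probability at least $1/2$ is*
$$\frac{\ln\ln n}{\ln(1+m/2)}+O(1).$$

*Proof.* Combine (1.3) from Theorem 3.1 with (1.4) from Theorem 4.1. □

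## 5. Application to Existing Multi-step Methods

### 5.1. The plain multi-step method

Without the Jacobi step, a fixed fraction of the error stays on the components where $D_k$ is wrong. Further solves then gain only constant factors.

**Theorem 5.1.** *For every fixed $m\ge1$, Algorithm 2.1 has order exactly $3/2$ on (1.2).*

*Proof.* Define
$$T_k=\{i:(D_k)_{ii}\ne\operatorname{sign}x_i^*\},\qquad r_k=\|x^*_{T_k}\|\le\|x_k-x^*\|.$$
In iteration $k$, (4.1) gives $\|Ve_1\|\le2r_k$. Hence $\|e_j\|\le r_k/2$ for all $j$, and $r_{k+1}\le r_k/2$. Put
$$\kappa_i=\frac{\operatorname{sign}x_i^*-D_{ii}}{a-D_{ii}},\qquad \Delta=\sum_{j=1}^m|Ge_j|.$$
Then $|\kappa_i|\le2/7$ for all $i$, and $|\kappa_i|\ge1/(a+1)$ on $T_k$.

In (4.2), write $b-Gw_j=\phi(x^*)-Ge_j$. If the terms $Ge_j$ are omitted, the resulting scalar recursion has the solution $(1-\kappa_i^j)x_i^*$. Subtracting the two recursions yields

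$$\big|(x_{k+1})_i-(1-\kappa_i^m)x_i^*\big|\le\Delta_i/7.\tag{5.1}$$

*Order at least $3/2$.* If $i\in T_{k+1}$, then (5.1) gives $|x_i^*|\le\Delta_i/5$. Consequently,

$$T_{k+1}\subset T(e_1)\cup\dots\cup T(e_m).\tag{5.2}$$

By Lemma 4.2,
$$r_{k+1}\le\|\Delta_{T_{k+1}}\|\le C\chi(r_k)r_k+Cn^{-9}.$$
If $r_k<n^{-2}$, then $T_k$ is empty by Lemma 2.2. Apply Lemma 4.3 with $\mu=1$. Since $\|x_{k+1}-x^*\|\le r_k$, this proves (1.4) with $\sigma=3/2$.

*Order at most $3/2$.* Let $k_0$ be a sufficiently large constant, and suppose that $k_0\le k<K$ and $r_k\ge n^{-1/5}$. Put $e=x_{k+1}-x^*$ and $u=\|e\|$. By (5.1), Lemma 4.2, and (5.2) for the previous iteration,
$$\|e_{T_k}\|\ge\big((a+1)^{-m}-C\chi(r_{k-1})\big)r_k-Cn^{-9}\ge c\,r_k.$$
Thus $cr_k\le u\le r_k$. The projection of $e$ onto $\mathbf Rx^*$ has norm at most $ur_k/\|x^*\|$ on $T_k$. Since $r_k\le2^{-k_0}$, it follows that

$$\operatorname{dist}(e,\mathbf Rx^*)\ge c\,u.\tag{5.3}$$

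We count the indices satisfying

$$-3u\le X_i\le-u,\qquad \sqrt n\,(Ge)_i\le-4u.\tag{5.4}$$

By Lemmas 4.1 and 2.1(a), the pair $(X_i,\sqrt n\,(Ge)_i)$ may be compared with
$$\big(\sqrt n\,b_i-\|x^*\|Z_1,\ \ \beta Z_1+\beta'Z_2\big).$$
Here $Z_1,Z_2$ are independent standard normal variables, $|\beta|\le u$, and $\beta'\ge cu$ by (5.3).

Suppose that $|\sqrt n\,b_i|\le2$, as holds for at least $3n/4$ indices. The first condition in (5.4) then has probability at least $cu$ and forces $|Z_1|\le C$. Given such a value of $Z_1$, the second condition has probability at least $c$. These bounds survive shifts of size $n^{-9}$, and $n^{2/3}=o(un)$. Hence at least $cun$ indices satisfy (5.4).

For each of them, $x_i^*\le-cu/\sqrt n$. On the other hand, $|w_{m-1}|-Dw_{m-1}\ge0$, so (4.2) gives
$$(a-D_{ii})(x_{k+1})_i\ge\phi(x^*)_i-(Ge)_i>0.$$
All these indices therefore belong to $T_{k+1}$, and
$$r_{k+1}\ge c\,u^{3/2}\ge c\,r_k^{3/2}.$$
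Theorem 3.1 covers the indices $k\le k_0$ and gives $r_{k_0}\ge\|x_{k_0+1}-x^*\|\ge c$ with high probability. Induction now proves (1.3) with $\sigma=3/2$. □

### 5.2. The two-step Gauss-Newton method

An iteration of TS-GNM [17] chooses $V\in\partial F(x_k)$ and $\lambda_k=p_1\|F(x_k)\|^{p_2}$. It solves (2.1) twice with $g=0$. The first solve has $f=-F(x_k)$ and gives $d$. The second has $f=-F(x_k+d)$ and gives $\hat d$. The method then searches along $x_k+\alpha d+\alpha^2\hat d$. By Remark 2.1, it satisfies Definition 2.1 with $m=p=2$, and Theorem 3.1 gives the following result.

**Corollary 5.1.** *For any parameters and starting point chosen independently of $G$, TS-GNM has order at most $2$ on (1.2). With high probability it needs at least $\log_2\ln n-C$ iterations to reach an error of $1/n$. The same holds under any damping rule or line search allowed by Definition 2.1.*

This is consistent with local cubic convergence. By Lemma 2.2, with high probability $x^*$ has no zero component, so $F$ is affine near $x^*$. That neighborhood shrinks as $n$ grows, and its local order does not describe the approach to it.

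## 6. Conclusions

On the Gaussian absolute value equations (1.2), the maximal order with one Jacobian, $m$ solves and boundedly many products per iteration is $1+m/2$, in the sense of (1.3)–(1.4). The plain undamped iteration has order $3/2$ for every fixed $m$, and a nonlinear Jacobi step after each solve raises its order to the maximum.

For TS-GNM with positive damping, we have proved only that its order is at most $2$. The exact value $3/2$ is proved for its undamped, full-step form started from zero. Non-Gaussian entries and shifts $a<8$ are not covered.
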